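# The Limits of Forgetting: Adaptive Data-Deletion Is Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator holding $n$ records must hide a deleted record even when other users have reacted to $p$ of its models. We determine which learning problems allow this in a service that runs indefinitely. Once $p$ exceeds order $n^2\log^3 n$, every such curator can be simulated with $\tilde O(n^6\log|\mathcal X|)$ statistical queries, where $\mathcal X$ is the data universe. This holds even with secret states and unbounded computation, and the exponent $2$ is optimal. Conversely, every statistical query algorithm yields a stateless curator that is secure for $p=\infty$. Curators that reproduce retraining are characterized in the same way by non-adaptive statistical queries. As a consequence, parities need about $\sqrt p$ records under every curator. Halfspaces need about $\sqrt p$ records if the curator imitates retraining, and a number independent of $p$ if it does not.

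## 1 Introduction

Data protection laws allow people to withdraw their records from the models trained on them. Most machine unlearning algorithms respond by reproducing the model that retraining would give. Chourasia and Shah [7] showed that this does not protect a deleted record when requests are adaptive. Users who react to a published model can write information about the record into the rest of the database, where it survives the deletion.

Their remedy is to make each release differentially private. If requests depend on $p$ releases, their deletion bound grows linearly in $p$. Keeping it constant requires the number of records $n$ to grow like $\sqrt p$, and their utility bounds become vacuous by the time $p$ reaches $n^2$.

*What can be learned when users keep reacting?* The linear loss comes from composition, and it is natural to hope that a better curator avoids it. A curator sees all its records in the clear. It might also keep secrets, correlate its noise over time, or treat old and new records differently. We show that the answer is given by the statistical query (SQ) model of Kearns [21], in which a learner sees only approximate expectations.

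**(1.)** Every curator that protects deleted records for $p\gtrsim n^2\log^3n$ can be simulated by polynomially many statistical queries (Theorems 3.4 and 3.6). We make no assumption about how the curator works.

**(2.)** Every SQ algorithm can be turned into a stateless curator, with polynomially many records, that protects deleted records for $p=\infty$ (Theorem 4.1). For privately learnable problems, the number of records needed is therefore about $\sqrt p$ or a polynomial in the SQ complexity, whichever is smaller (Corollary 4.2).

*Is anything lost by imitating retraining?* Chourasia and Shah observed that unlearning definitions exclude some valid deletion algorithms, their example being one that outputs a fixed model. We show that the exclusion has an exponential cost for standard concept classes.

**(3.)** For curators that reproduce retraining, the same characterization holds with *non-adaptive* statistical queries (Theorems 3.5 and 3.6). At $p=\infty$ these curators need $2^{\Omega(d)}$ records to learn halfspaces on $\{0,1\}^d$, while $\mathrm{poly}(d)$ records suffice for other curators (Corollary 4.4).

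The attack behind (1.) observes few releases but makes exponentially many edits. It applies to guarantees that hold at every step, as those of [7] do. For halfspaces, the attack behind (3.) makes only polynomially many edits.

Several earlier results are close to ours. Cao and Yang [5] used statistical queries to make unlearning fast, and Cohen, Smith, Swanberg and Vasudevan [9] obtained deletion guarantees from pan-private continual release. Both give sufficient conditions. Lower bounds are known for particular tasks under continual observation [18] and under perfect retraining [8]. Kaplan et al. [19] combined continual privacy with retroactivity, and Cohen et al. [10] constructed a function for which this combination is polynomially harder than privacy alone. The threshold $n^2$ appears in the lower bound of Dwork, Naor and Vadhan [13] for stateless query answering. None of these works characterizes the solvable problems.

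SQ learning is polynomially equivalent to locally private learning [20]. Our results therefore say that, beyond $p\approx n^2$, a trusted curator learns no more than an untrusted one, up to polynomial factors. Amin, Joseph and Mao [1] proved a collapse to local privacy for streaming algorithms whose whole memory is repeatedly exposed. Here the curator's memory is never exposed, and it may reread the raw database at every step.

## 2 Preliminaries

### 2.1 Indistinguishability and Statistical Queries

The data universe $\mathcal X$ is finite, with $|\mathcal X|\ge2$. We write $P\phi=\mathbb E_{x\sim P}\,\phi(x)$, and $\mathrm{TV}$ for total variation distance. For a randomized map $F$ on $\mathcal X^n$, we write $F(P)$ for its output law on $n$ independent draws from $P$.

The Rényi divergence of order $q>1$ is
$$\mathrm R_q(\nu\|\pi)=\frac1{q-1}\ln\mathbb E_\pi\big[(d\nu/d\pi)^q\big].$$
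It is nondecreasing in $q$, does not increase under post-processing, and adds under adaptive composition [23].

A map is $\varepsilon_0$-differentially private ($\varepsilon_0$-DP) if replacing one record changes the probability of each event by a factor of at most $e^{\varepsilon_0}$. This implies $\mathrm R_q\le q\varepsilon_0^2/2$ on neighbouring inputs [4]. Running a $1$-DP map on a uniformly random subset of $m$ out of $n$ records is $(2m/n)$-DP [2].

**Definition 2.1 (Statistical problem).** A statistical problem $Z$ consists of a family of distributions $P$ on $\mathcal X$ and, for each of them, a set $Z(P)$ of acceptable hypotheses.

PAC learning, agnostic learning, testing and stochastic optimization all have this form.

**Definition 2.2 (SQ complexity [21]).** A statistical query of tolerance $\tau$ submits $\phi:\mathcal X\to[-1,1]$ and receives an arbitrary number within $\tau$ of $P\phi$. We let $\mathrm{SQ}_\beta(Z)$ be the least $s$ such that a randomized algorithm with $s$ queries of tolerance $1/s$ finds an acceptable hypothesis with probability at least $1-\beta$, for every $P$ in the family and all valid answers. We define $\mathrm{NSQ}_\beta(Z)$ in the same way, with all queries chosen before any answer is received.

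We also write $\mathrm{DP}_\beta(Z)$ for the number of samples that a $1$-DP learner needs to succeed with probability $1-\beta$.

### 2.2 Curators and Adaptive Requesters

We use the interaction model of [7, 17], with one replacement per request. A database has $n$ slots, and the edit $\langle k,y\rangle$ replaces the record in slot $k$ by $y$. A *curator* receives an initial database $D_0$ and releases $\theta_0$. At each step $i\ge1$ it receives an edit, which turns $D_{i-1}$ into $D_i$, and releases $\theta_i$. A release contains a hypothesis and possibly other information. The curator is an arbitrary randomized process and may remember its entire history.

A *$p$-adaptive requester* chooses $D_0$ and fixes at most $p$ steps to observe. Each of its edits is a function of the step number and of the releases observed so far. When $p=\infty$ it observes every release.

A curator is *stateless* if $\theta_i$ is computed from $D_{i-1}$, the edit, $\theta_{i-1}$ and fresh randomness. It is *$\zeta$-exact* for a learner $A$ if, on every fixed sequence of edits, each $\theta_i$ is within total variation $\zeta$ of $A(D_i)$. It is *exact* if $\zeta=0$.

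**Definition 2.3 (Utility).** A curator *solves $Z$ with failure probability $\beta$* if the following holds for every $P$ in the family, every fixed initial database and edit sequence, and every step $i$. When the values of the $n$ records that make up $D_i$ are drawn independently from $P$, the hypothesis in $\theta_i$ lies in $Z(P)$ with probability at least $1-\beta$.

In words, the curator must learn from its current records, whatever the deleted records were. For a finite hypothesis class and a bounded loss, small excess empirical risk on every database implies this property by uniform convergence.

## 3 Adaptive Deletion Forces Statistical Queries

**Threat model.** As in [7], the adversary designs the requester and then sees every release made after the deletion of a target record. It sees neither the earlier releases nor the requests.

**Definition 3.1 (Data-deletion).** A *challenge* is a $p$-adaptive requester that uses a placeholder $\star$ once, in $D_0$ or at a fixed step, and first overwrites it at a fixed later step $i$. The requester is not told the value of $\star$. Let $\mathrm{Post}_x$ be the law of $(\theta_i,\theta_{i+1},\dots)$ when $\star=x$. A curator satisfies *$(q,\varepsilon)$-deletion under $p$-adaptive requesters* if every challenge admits a law $\pi$ such that
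$$\mathrm R_q(\mathrm{Post}_x\|\pi)\le\varepsilon\qquad\text{for all }x\in\mathcal X .$$

**Relation to the definition of [7].** Their formal definition concerns stateless curators and bounds the first release after the deletion of a record of $D_0$. Definition 3.1 also protects records inserted later. It covers all later releases, during which the requester remains active.

The later releases must be covered once secret states are allowed. Consider a curator that trains without privacy on a small secret random sample, and releases a blank whenever a sampled record is deleted. Its first release after a deletion is independent of the deleted record, but the next one can expose a copy made by the requester. All our results concern Definition 3.1.

Throughout this section, the curator satisfies $(2,\varepsilon)$-deletion under $p$-adaptive requesters for a finite $p\ge1$. This covers every order $q\ge2$. We put
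$$K=5e^{\varepsilon/2},\qquad c=30K,\qquad \omega(p)=\frac{\ln^{3/2}(8p)}{\sqrt p}.$$

**Echoing a guess.** Definition 3.1 does not directly restrict releases made while the target is present. A curator could leak a record and then stop responding when it is deleted. The first lemma shows that such leaks cannot happen repeatedly. If they did, a requester could use later leaks as a channel, and transmit its guess about an earlier record with a random code.

**Lemma 3.2 (Echo).** *Consider an edit sequence in which $B\ge6|\mathcal X|\ln|\mathcal X|$ successive occupants $X_1,\dots,X_B$ of one slot are independent and uniform on $\mathcal X$, and everything else is fixed. Call the steps during which $X_t$ is present episode $t$. Let $G_t$ be a fixed function of the releases at no more than $p$ fixed steps of episode $t$, taking at most $M$ values in $\mathcal X$. Then*
$$\frac1B\sum_{t=1}^B\sum_{x\in\mathcal X}\Pr[G_t=x\mid X_t=x]\le K\sqrt M .$$

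**Tracing a record.** The second lemma turns this bound on guessing into a bound on correlation. It uses correlation scores, as do the tracing attacks of [13, 14]. We apply them at every scale, because a curator may leak a little on most runs or a great deal on rare ones.

**Lemma 3.3 (Tracing).** *Let $(\nu_x)_{x\in\mathcal X}$ be laws of a vector $V\in[0,1]^N$. Suppose that, for each $M\le p$, every function $G$ of at most $p$ fixed coordinates of $V$ that takes at most $M$ values in $\mathcal X$ satisfies*
$$\sum_x\nu_x(G=x)\le K\sqrt M.\tag{1}$$
*Let $W\in\mathbb R^{\mathcal X\times[N]}$ satisfy $\sum_{x,j}|W(x,j)|\le1$, and let $\kappa=\max_{\phi\in\{\pm1\}^{\mathcal X}}\sum_j|\sum_x\phi(x)W(x,j)|$. Then*
$$\sum_{x,j}W(x,j)\,\mathbb E_{\nu_x}V_j\le K\big(7\omega(p)+20\sqrt\kappa\big).$$

**Extracting a learner.** We want to change the records from one distribution to another, one slot at a time, as in the hybrid argument of Cheu and Ullman [6] for pan-privacy. The obstacle is that a curator's output depends on its history, so attacks on different slots face different learners. We remove it with one nested edit sequence in which every slot is held fixed while the later slots run through all their possible contents.

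For a finitely supported distribution $\Lambda$ on pairs $(P,P')$ of distributions, let
$$\sigma(\Lambda)=\max_{\phi\in\{\pm1\}^{\mathcal X}}\ \mathbb E_{(P,P')\sim\Lambda}|P\phi-P'\phi| .$$
This measures how well one query separates a typical pair.

**Theorem 3.4 (Arbitrary curators).** *There is a randomized map $F$ on $\mathcal X^n$ with the following properties.*

**(1.)** *If the curator solves a problem with failure probability $\beta$, then so does $F$ on independent samples.*

**(2.)** *For every $\Lambda$ in which $P'$ is a fixed distribution,*
$$\mathbb E_\Lambda\,\mathrm{TV}\big(F(P),F(P')\big)\le cn\Big(\omega(p)+\sqrt{\sigma(\Lambda)}\Big).$$

The nested sequence has length $(p|\mathcal X|)^{O(n)}$. A long sequence is to be expected. For a known horizon $T$, Qiu and Yi [24] privately maintain the empirical errors of any finite hypothesis class with overhead polylogarithmic in $T$.

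### 3.1 Curators That Imitate Retraining

When releases depend only on the current database, the slots can be attacked in any order. This lets $P'$ vary and shortens the attack.

**Theorem 3.5 (Exact curators).** *If the curator is $\zeta$-exact for $A$, then for every $\Lambda$,*
$$\mathbb E_\Lambda\,\mathrm{TV}\big(A(P),A(P')\big)\le cn\Big(\omega(p)+\sqrt{\sigma(\Lambda)}\Big)+2n\zeta .$$
*Deletion and exactness are needed only for the first $\lceil6|\mathcal X|\ln|\mathcal X|\rceil\cdot n\cdot|\mathrm{supp}\,\Lambda|$ steps.*

Secret states are still allowed here. The retroactive algorithms of [10, 19] may depend on the insertion times of the current records, so they need not be exact in our sense.

### 3.2 Link to Statistical Queries

We convert the two inequalities into algorithms. The use of duality and multiplicative weights for this step follows Feldman [15].

**Theorem 3.6 (Simulation).** *Let $0<\gamma<1$ and $\tau=\gamma^2/(2c^2n^2)$. Suppose that $cn\,\omega(p)\le\gamma$.*

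**(1.)** *An algorithm with $O\big(\tau^{-3}\ln|\mathcal X|\cdot\ln(\tau^{-1}\ln|\mathcal X|)\big)$ queries of tolerance $\tau$ samples from within total variation $4\gamma$ of $F(P)$, for every $P$.*

**(2.)** *If the curator is $\zeta$-exact for $A$ and $2n\zeta\le\gamma$, then $\lceil4\tau^{-2}\ln(2|\mathcal X|)\rceil$ non-adaptive queries of tolerance $\tau$ suffice to sample from within $4\gamma$ of $A(P)$, for every $P$.*

For constant $\varepsilon$ and $\gamma$, the hypothesis holds once $p\ge Cn^2\ln^3(2n)$ for a suitable constant $C$. The theorem bounds the number of queries and makes no claim about running time.

**Remark 3.7.** The results of this section also hold under the guarantee $\mathrm{Post}_x(E)\le e^\varepsilon\pi(E)+\delta$ for all events $E$, provided $\delta\le p^{-1/2}$. One takes $K=e^\varepsilon+5$ and restricts Lemma 3.2 to $M\le p$. The only change in the proofs is that the right side of (2) becomes $e^\varepsilon+\delta M$.

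## 4 Deletion Using Statistical Queries

An SQ algorithm can be run as a protocol in which $m$ records speak one after another, each sending one randomized bit [20]. Later questions depend on earlier answers, so deleting a speaker invalidates the rest of the protocol. Restarting on a fresh sample each time would eventually read a long-lived record arbitrarily often.

We order the speakers by age. A record can then be disturbed only by the deletion of an older record. This happens fewer than $n$ times, however long the record stays.

**Algorithm 1: Age-ordered curator**

*Parameters:* a protocol for $m$ speakers and a marking probability $\rho=4m/n$.

*Setup:* draw the random seed of the SQ algorithm. Order the initial records by slot and mark each independently with probability $\rho$. Then perform steps 3 and 4.

*On each edit:*

1. Remove the old record. If it was marked, discard the messages of all younger records and redraw their marks.
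2. Add the new record as the youngest, and mark it with probability $\rho$.
3. Each record that has just been marked *for the first time* becomes *active*. It stays active until it is deleted or its mark is redrawn. From oldest to youngest, each newly active record sends the next message of the protocol, given the messages of the older active records. It sends nothing if there are already $m$ of them.
4. Release the seed, the age order, the marks, the flags "active" and "ever marked", and the messages of the active records. If there are $m$ messages, also release the protocol's hypothesis.

Everything that Algorithm 1 remembers is in its last release, so it is stateless.

**Theorem 4.1 (Stateless curators).** *Let $q>1$, $0<\varepsilon\le1$ and $0<\gamma<1$. For $s\in\mathbb N$, put $m(s)=s\lceil32s^2\varepsilon^{-2}\ln(2s/\gamma)\rceil$. For every problem $Z$, the following stateless curators exist and satisfy $(q,\varepsilon)$-deletion.*

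**(1.)** *For $p=\infty$: a curator with $n=\lceil128\,m(\mathrm{SQ}_\beta(Z))^2/\gamma\rceil$ and failure probability $\beta+2\gamma$.*

**(2.)** *For $p=\infty$: an exact curator with $n=m(\mathrm{NSQ}_\beta(Z))$ and failure probability $\beta+\gamma$.*

**(3.)** *For finite $p\ge1$: an exact curator with $n=\lceil2\,\mathrm{DP}_\beta(Z)\sqrt{pq/\varepsilon}\rceil$ and failure probability $\beta$.*

Part (1.) is Algorithm 1. Part (2.) is randomized response in each slot. Part (3.) is private retraining with the composition argument of [7]. In all three, deletion holds against adaptive requesters, while utility is that of Definition 2.3 and so concerns edits fixed in advance.

### 4.1 The Number of Records Needed

Fix $(q,\varepsilon)=(2,1)$ and constants $0<\gamma<\beta<1/2$. Let $n_p(Z)$ be the least $n$ for which some curator satisfies deletion under $p$-adaptive requesters and solves $Z$ with failure probability $\beta$. Let $n_p^{\rm ex}(Z)$ be the same quantity for exact curators.

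**Corollary 4.2 (Characterization).** *For every statistical problem and every $1\le p\le\infty$,*
$$\tilde\Omega\Big(\min\Big\{\sqrt p,\ \Big(\tfrac{\mathrm{SQ}_{\beta+\gamma}}{\ln|\mathcal X|}\Big)^{1/6}\Big\}\Big)\le n_p\le\tilde O\Big(\min\big\{\mathrm{DP}_\beta\sqrt p,\ \mathrm{SQ}_{\beta-\gamma}^{6}\big\}\Big),$$
$$\tilde\Omega\Big(\min\Big\{\sqrt p,\ \Big(\tfrac{\mathrm{NSQ}_{\beta+\gamma}}{\ln|\mathcal X|}\Big)^{1/4}\Big\}\Big)\le n^{\rm ex}_p\le\tilde O\Big(\min\big\{\mathrm{DP}_\beta\sqrt p,\ \mathrm{NSQ}_{\beta-\gamma}^{3}\big\}\Big).$$
*The tildes hide factors polylogarithmic in the enclosed quantity and in $\ln|\mathcal X|$.*

The lower bounds allow secret states, and the upper bounds use none. At $p=\infty$, secret states therefore give at most a polynomial advantage.

### 4.2 Consequences for PAC Learning

In this subsection, learning means error at most $1/4$ with failure probability $1/3$, and $\varepsilon$ is a constant. A finite class $H$ has a $1$-DP learner with $O(\ln|H|)$ samples [20], so $O(\sqrt p\,\ln|H|)$ records always suffice.

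**Corollary 4.3 (Parities).** *Let $d\ge5$. Every curator that satisfies $(2,\varepsilon)$-deletion under $p$-adaptive requesters and learns parities under the uniform distribution on $\{0,1\}^d$ has*
$$n\ge\frac1{4c}\min\big\{1/\omega(p),\ 2^{d/4}\big\}.$$

For $d=\lceil2\log_2p\rceil$, this matches the upper bound $O(d\sqrt p)$ up to logarithmic factors. Parities need $2^{\Omega(d)}$ statistical queries [21], yet the upper bound allows $p=\Omega(n^2/d^2)$. The threshold in Theorem 3.6 therefore cannot be lowered to $n^{2-a}$ for any constant $a>0$.

For a class $H$ of $\pm1$-valued functions, define its discrepancy as
$$\mathrm{disc}(H)=\min_\mu\ \max_{\|\psi\|_\infty\le1}\ \sum_h\Big|\sum_z\mu(h,z)h(z)\psi(z)\Big|,$$
where $\mu$ ranges over distributions on concept–point pairs.

**Corollary 4.4 (The cost of imitating retraining).** *Consider curators that satisfy $(2,\varepsilon)$-deletion under $p$-adaptive requesters.*

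**(1.)** *If $H$ is closed under negation, an exact curator that learns $H$ under all distributions has*
$$n\ge\frac1{6c}\min\big\{1/\omega(p),\ (2\,\mathrm{disc}(H))^{-1/2}\big\}.$$

**(2.)** *For $p=\infty$, exact curators need $2^{\Omega(d)}$ records for halfspaces on $\{0,1\}^d$ and $2^{\Omega(d^{1/3})}$ records for decision lists. Stateless curators learn both classes with $\mathrm{poly}(d)$ records.*

**(3.)** *There is a constant $C$ such that, if $d\ge C\ln(2n)$ and $p\ge Cn^2\ln^3(2n)$, every exact curator that learns halfspaces violates deletion within $\mathrm{poly}(n)$ edits.*

| Class on $\{0,1\}^d$ | Exact curators | All curators |
|---|---|---|
| Conjunctions | $1$ | $1$ |
| Decision lists and halfspaces | $\sqrt p$ | $1$ |
| Parities | $\sqrt p$ | $\sqrt p$ |

*Table 1: Records necessary and sufficient, up to factors polynomial in $d$, when $\ln p$ is at most a small constant times $d^{1/3}$. The first row uses the non-adaptive SQ learner for conjunctions [21].*

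## 5 Conclusions

For a service that runs indefinitely, the composition cost of adaptive deletion can be avoided on problems of small SQ complexity and on no others. Beyond about $n^2$ observed releases, access to raw data and secret memory give no more than a polynomial advantage over statistical queries. Requiring the curator to imitate retraining also removes the adaptivity of those queries.

We have not determined the best exponents in Corollary 4.2, or the shortest edit sequence that defeats an arbitrary curator.

# Appendix

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $n$, $p$ | Number of slots, number of observed releases |
| $\theta_i$ | Release at step $i$ |
| $K$, $c$, $\omega(p)$ | $5e^{\varepsilon/2}$, $30K$, $\ln^{3/2}(8p)/\sqrt p$ |
| $\sigma(\Lambda)$ | Best average separation of the pairs in $\Lambda$ by one query |
| $F$, $A$ | Extracted learner, learner imitated by an exact curator |
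| $F(\mu)[E]$ | Probability of $E$ when $F$ runs on an input with law $\mu$ |
| $\delta_x$ | Point mass at $x$ |

## B Proofs for Section 3

### B.1 Proof of Lemma 3.2 (Echo)

Put $b=B/|\mathcal X|\ge6\ln|\mathcal X|$. Call episode $t$ a *hit* if $G_t=X_t$. The quantity to be bounded is $\mathbb E[\#\text{hits}]/b$.

Let $N_t$ be the number of hits after episode $t$. On every run, at most $2b+1$ hits have $N_t\le2b$. It remains to bound $\Pr[G_t=X_t,\ N_t>2b]$ for a fixed $t<B$.

*The requester.* Draw a codebook that assigns to each $z\in\mathcal X$ an independent uniform word $(X^z_s)_{t<s\le B}$. The requester follows the given sequence, with $X_1,\dots,X_{t-1}$ in the first episodes and $\star$ in episode $t$. It observes at most $p$ releases and computes $G_t$. In each episode $s>t$ it inserts $X_s=X_s^{G_t}$. Once the codebook and $X_1,\dots,X_{t-1}$ are fixed, this is a challenge whose target is deleted at the first step of episode $t+1$.

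*The adversary.* All releases of episodes $s>t$ come after the deletion, so the adversary can compute each such $G_s$. It outputs a value $\hat z$ in the range of $G_t$ that maximizes the score
$$\#\{s>t:G_s=X^{z}_s\},$$
with ties broken by a fixed rule. Let $\pi$ be the law given by Definition 3.1. Since $\hat z$ takes at most $M$ values, two applications of Cauchy–Schwarz give
$$\sum_x\mathrm{Post}_x(\hat z=x)\le\sum_x\sqrt{e^\varepsilon\pi(\hat z=x)}\le\sqrt{e^\varepsilon M}.\tag{2}$$
Now let $\star=X_t$ be uniform, and average over the codebook and the earlier records. We obtain $\Pr[\hat z=X_t]\le\sqrt{e^\varepsilon M}/|\mathcal X|$.

*Decoding.* The selected codeword is uniform and independent of the interaction through episode $t$, including the curator's randomness. The records and releases therefore have exactly the joint law described in the lemma. Conditioned on the whole interaction, the unselected codewords are still uniform.

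The score of $z=G_t$ is $N_t$. Every other score is stochastically dominated by a binomial variable of mean $b$. By the Chernoff bound, it exceeds $2b$ with probability at most $e^{-b/3}\le|\mathcal X|^{-2}$. A union bound gives
$$\Pr[G_t=X_t,\ N_t>2b]\le\Pr[\hat z=X_t]+\frac1{|\mathcal X|}\le\frac{\sqrt{e^\varepsilon M}+1}{|\mathcal X|}.$$
Summing over $t$,
$$\frac{\mathbb E[\#\text{hits}]}b\le\sqrt{e^\varepsilon M}+1+\frac{2b+1}b\le\sqrt{e^\varepsilon M}+4\le K\sqrt M.\qquad\blacksquare$$

### B.2 Proof of Lemma 3.3 (Tracing)

The case $W=0$ is trivial. If $w=\sum|W(x,j)|\in(0,1]$, the claim for $W/w$ implies the claim for $W$. So assume $w=1$.

Define the distribution $\mu(x)=\sum_j|W(x,j)|$ and, on its support, the scores
$$S_x(v)=\frac1{\mu(x)}\sum_jW(x,j)v_j\in[-1,1].$$
For each fixed $v\in[0,1]^N$, take $\phi(x)$ to be the sign of $S_x(v)$. This shows that
$$\mathbb E_{x\sim\mu}|S_x(v)|=\sum_jv_j\sum_x\phi(x)W(x,j)\le\kappa.\tag{3}$$
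Let $X\sim\mu$ and $V\sim\nu_X$, and put $\Delta(s)=\Pr[S_X(V)>s]$. The quantity to be bounded is $\mathbb E\,S_X(V)\le\int_0^1\Delta(s)\,ds$.

Fix $s\in(0,1]$, and let
$$r=\lceil18s^{-2}\ln(8p)\rceil\le19s^{-2}\ln(8p),\qquad M=\Big\lfloor\min\Big\{\frac pr,\frac s{12\kappa}\Big\}\Big\rfloor .$$
Suppose first that $M\ge1$. Draw candidates $x_1,\dots,x_M$ independently from $\mu$. For each $i$, draw $r$ independent coordinates $j$ with probabilities $|W(x_i,j)|/\mu(x_i)$. Let $\hat S_i$ be the average of $\operatorname{sign}(W(x_i,j))V_j$ over these coordinates. Let $\hat I$ be the first index that maximizes $\hat S_i$. This rule reads at most $Mr\le p$ coordinates. Finally, let $I$ be uniform on $[M]$ and let $V\sim\nu_{x_I}$.

*Upper bound on success.* Fix the candidates and the sampled coordinates. By (1),
$$\Pr[\hat I=I]=\frac1M\sum_i\nu_{x_i}(\hat I=i)=\frac1M\sum_x\nu_x(x_{\hat I}=x)\le\frac K{\sqrt M}.$$

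*Lower bound on success.* Condition instead on $I$, $x_I$ and $V$, with $S_{x_I}(V)>s$. The other candidates are still independent draws from $\mu$. By (3) and Markov's inequality, the probability that any of them has $S_{x_i}(V)>s/3$ is at most $3M\kappa/s\le1/4$.

By Hoeffding's inequality, the probability that $|\hat S_i-S_{x_i}(V)|\ge s/3$ for some $i$ is at most $2Me^{-rs^2/18}\le1/4$. Outside these two events, $\hat S_I>2s/3>\hat S_i$ for all $i\ne I$. Hence $\Pr[\hat I=I]\ge\Delta(s)/2$.

Combining the two bounds, and using $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we get
$$\Delta(s)\le2\sqrt2\,K\left(\frac1s\sqrt{\frac{19\ln(8p)}p}+\sqrt{\frac{12\kappa}s}\right).$$
If $M=0$, the right side exceeds $1$, so the inequality holds in that case too. We use it for $s\ge p^{-1/2}$, and use $\Delta\le1$ for smaller $s$. Then
$$\int_0^1\Delta(s)\,ds\le\frac1{\sqrt p}+\sqrt{38}\,K\,\frac{\sqrt{\ln(8p)}\,\ln p}{\sqrt p}+8\sqrt6\,K\sqrt\kappa\le K\big(7\omega(p)+20\sqrt\kappa\big).\qquad\blacksquare$$

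### B.3 The Hybrid Step

Let $F$ be any randomized map on $\mathcal X^n$. Let $\Lambda$ give weight $\lambda_j$ to $(P_j,P_j')$ for $j\in[N]$. Choose events $E_j$ whose probability under $F(P_j)$ exceeds that under $F(P_j')$ by exactly the total variation distance. Define
$$g_{k,j}(x)=F\big((P_j')^{k-1}\times\delta_x\times P_j^{\,n-k}\big)[E_j].$$

**Lemma B.1.** *Suppose that for each $k\in[n]$ there are laws $(\nu_x)$ that satisfy (1) and have $|\mathbb E_{\nu_x}V_j-g_{k,j}(x)|\le\eta$ for all $x$ and $j$. Then*
$$\mathbb E_\Lambda\,\mathrm{TV}\big(F(P),F(P')\big)\le n\big(14K\omega(p)+29K\sqrt{\sigma(\Lambda)}+2\eta\big).$$

*Proof.* Let $W(x,j)=\lambda_j(P_j(x)-P'_j(x))/2$. Then $\sum|W(x,j)|\le1$ and $\kappa=\sigma(\Lambda)/2$. Changing the slots from $P_j$ to $P_j'$ in the order $1,\dots,n$ gives the telescoping identity
$$\mathbb E_\Lambda\,\mathrm{TV}\big(F(P),F(P')\big)=\sum_{k=1}^n2\sum_{x,j}W(x,j)\,g_{k,j}(x).$$
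By Lemma 3.3, each of the $n$ terms is at most $2K\big(7\omega(p)+20\sqrt{\sigma(\Lambda)/2}\big)+2\eta$. $\blacksquare$

### B.4 Proof of Theorem 3.4 (Arbitrary Curators)

*The nested sequence.* Let $b=\lceil p+1+6\ln|\mathcal X|\rceil$ and $B=b|\mathcal X|$. Take the complete $B$-ary tree of depth $n$, and give each non-root node an independent uniform label in $\mathcal X$. Start from any fixed database and traverse the tree in depth-first order. On entering a node of depth $k$ with label $y$, issue the edit $\langle k,y\rangle$.

When a leaf $\ell$ is entered, the database consists of the labels on the path to $\ell$. Write $\theta_\ell$ for the release at that step.

*The learner.* On input $(x_1,\dots,x_n)$, the map $F$ draws the labels and an independent uniform leaf $\ell$. It overwrites the labels on the path to $\ell$ with $x_1,\dots,x_n$, runs the curator, and outputs $\theta_\ell$. Once the leaf and the labels off its path are fixed, $F(P)$ is an experiment of the kind in Definition 2.3. Averaging proves (1.).

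For (2.), we verify the hypothesis of Lemma B.1 with $\eta=p^{-1/2}$. Fix $k\in[n]$, and recall that all $P'_j$ equal one distribution $P'$.

*The observations.* Choose a uniform node $w$ of depth $k-1$, and overwrite the labels on the path to $w$ with independent draws from $P'$. Let $v_1,\dots,v_B$ be the children of $w$, and let $X_1,\dots,X_B$ be their labels. Say that a leaf below $v_t$ *spells* $y\in\mathcal X^{n-k}$ if $y$ is the sequence of labels on its path strictly below $v_t$.

For each $t$ and $j$, draw $y_{t,j}\sim P_j^{\,n-k}$. Choose a uniform leaf $\ell_{t,j}$ among the leaves below $v_t$ that spell $y_{t,j}$. If there is none, take the first leaf below $v_t$. When $k=n$, the chosen leaf is $v_t$ itself. Put
$$V_j^{(t)}=\mathbf 1\{\theta_{\ell_{t,j}}\in E_j\}.$$
Let $\nu_x$ be the law of $V^{(t)}$ given $X_t=x$, with $t$ uniform on $[B]$.

*These laws satisfy (1).* The leaves $\ell_{t,j}$ were chosen independently of $X_1,\dots,X_B$. Fix $w$, these leaves, and all labels other than $X_1,\dots,X_B$. The traversal of the subtree of $v_t$ then lies in episode $t$ for slot $k$. A function of $p$ fixed coordinates of $V^{(t)}$ is a function of at most $p$ fixed releases of that episode. Lemma 3.2 applies, and averaging over what was fixed gives (1).

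*These laws have the required means.* Fix a node $v$ of depth $k$, the labels $(a,x)\in\mathcal X^{k-1}\times\mathcal X$ on its path, and $y\in\mathcal X^{n-k}$. Let $Y$ be the number of leaves below $v$ that spell $y$, and let $\ell$ be the chosen leaf.

Each of the $B^{n-k}$ leaves below $v$ spells $y$ with probability $|\mathcal X|^{-(n-k)}$. Conditioning on this event is the same as overwriting the corresponding labels. Given that the leaf chosen by $F$ lies below $v$, the probability that $F(a,x,y)\in E_j$ is therefore
$$\frac1{b^{n-k}}\,\mathbb E\sum_{\ell'\text{ spells }y}\mathbf 1\{\theta_{\ell'}\in E_j\}=\mathbb E\Big[\frac Y{b^{n-k}}\,\mathbf 1\{\theta_\ell\in E_j\}\Big].$$
This differs from $\Pr[\theta_\ell\in E_j]$ by at most $\mathbb E|Y/b^{n-k}-1|$.

Let $Y_h$ count the nodes $h$ levels below $v$ whose labels match the first $h$ symbols of $y$. Then $Y_0=1$ and $Y_{n-k}=Y$. Given $Y_h$, the variable $Y_{h+1}$ is binomial with parameters $BY_h$ and $1/|\mathcal X|$. Thus $\mathbb EY_h=b^h$, and
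$$\operatorname{Var}\big(Y_{h+1}/b^{h+1}\big)\le\operatorname{Var}\big(Y_h/b^h\big)+b^{-(h+1)}.$$
It follows that $\mathbb E|Y/b^{n-k}-1|\le(b-1)^{-1/2}\le p^{-1/2}$.

Average over uniform $v$, over $a\sim(P')^{k-1}$ and over $y\sim P_j^{\,n-k}$. This gives $|\mathbb E_{\nu_x}V_j-g_{k,j}(x)|\le p^{-1/2}$. Since $p^{-1/2}\le\omega(p)$ and $c=30K$, Lemma B.1 completes the proof. $\blacksquare$

### B.5 Proof of Theorem 3.5 (Exact Curators)

We apply Lemma B.1 with $F=A$. Fix $k$. For each $j\in[N]$, draw contents for the other slots: those before $k$ independently from $P_j'$, and those after $k$ independently from $P_j$.

Run $B=\lceil6|\mathcal X|\ln|\mathcal X|\rceil$ episodes. Episode $t$ first writes a uniform record $X_t$ into slot $k$. Then, for $j=1,\dots,N$, it writes the $j$th contents into the other slots. Let $V^{(t)}_j$ indicate whether the release at the end of this $j$th stage lies in $E_j$. The whole sequence has at most $BnN$ edits.

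Let $\nu_x$ be the law of $V^{(t)}$ given $X_t=x$, with $t$ uniform. Fixing the contents, applying Lemma 3.2 and averaging gives (1). The proof of that lemma uses no release beyond these $B$ episodes.

Once all records are fixed, the edit sequence is fixed, so each release is within $\zeta$ of $A$ run on the current database. Hence $|\mathbb E_{\nu_x}V_j-g_{k,j}(x)|\le\zeta$. Lemma B.1 with $\eta=\zeta$ gives the claim. $\blacksquare$

### B.6 Proof of Theorem 3.6 (Simulation)

Let $L=c^2n^2/(4\gamma)$. Then $cn\sqrt\sigma\le\gamma+L\sigma$ for all $\sigma\ge0$, and $5L\tau\le\gamma$.

**(1.) Adaptive queries.** Fix $P'$. To each $P$, associate the vector indexed by $\phi\in\{\pm1\}^{\mathcal X}$ with entries
$$\mathrm{TV}\big(F(P),F(P')\big)-L|P\phi-P'\phi| .$$
By Theorem 3.4, every convex combination of these vectors has an entry that is at most $2\gamma$. Their convex hull is therefore disjoint from the open orthant in which all entries exceed $2\gamma$. A separating hyperplane has a nonnegative normal. Normalizing it gives a distribution $\Phi_{P'}$ on queries such that
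$$\mathrm{TV}\big(F(P),F(P')\big)\le2\gamma+L\,\mathbb E_{\phi\sim\Phi_{P'}}|P\phi-P'\phi|\qquad\text{for all }P.\tag{4}$$

Let $R=\lfloor2\tau^{-2}\ln|\mathcal X|\rfloor+1$. The algorithm starts with $P'$ uniform. In each round, it asks $\lceil\tau^{-1}\ln(R/\gamma)\rceil$ independent queries from $\Phi_{P'}$.

If every answer is within $2\tau$ of the corresponding $P'\phi$, it stops and outputs a sample from $F(P')$. Otherwise it takes a query $\phi$ with a larger deviation, lets $\xi\in\{\pm1\}$ be the sign of that deviation, and updates $P'(x)\propto P'(x)e^{\tau\xi\phi(x)}$.

At each update we have $\xi(P\phi-P'\phi)>\tau$. By Hoeffding's lemma, $\mathrm{KL}(P\|P')$ decreases by
$$\tau\xi P\phi-\ln P'e^{\tau\xi\phi}\ \ge\ \tau\xi(P\phi-P'\phi)-\tau^2/2\ >\ \tau^2/2 .$$
The divergence is initially at most $\ln|\mathcal X|$, so there are at most $R$ rounds.

Call $P'$ *bad* if $\Pr_{\phi\sim\Phi_{P'}}[|P\phi-P'\phi|>3\tau]>\tau$. A round with a bad $P'$ stops with probability at most $\gamma/R$. So the final $P'$ is bad with probability at most $\gamma$. If it is not bad, then $\mathbb E|P\phi-P'\phi|\le5\tau$, and the right side of (4) is at most $3\gamma$. The total error is at most $4\gamma$.

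**(2.) Non-adaptive queries.** Apply the same separation argument to all pairs $(P,P')$, using Theorem 3.5. It gives a single distribution $\Phi$ such that
$$\mathrm{TV}\big(A(P),A(P')\big)\le3\gamma+L\,\mathbb E_{\phi\sim\Phi}|P\phi-P'\phi|\qquad\text{for all }P,P'.\tag{5}$$

Ask $r=\lceil4\tau^{-2}\ln(2|\mathcal X|)\rceil$ independent queries $\phi_1,\dots,\phi_r\sim\Phi$. Choose any $P'$ that agrees with all answers to within $\tau$; the true $P$ is one such choice. Output a sample from $A(P')$. We then have $|P\phi_i-P'\phi_i|\le2\tau$ for all $i$.

Let $\xi_1,\dots,\xi_r$ be independent uniform signs. Symmetrization, the contraction inequality and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\sup_{\|u\|_1\le2}\Big(\mathbb E_\Phi|\langle u,\phi\rangle|-\frac1r\sum_i|\langle u,\phi_i\rangle|\Big)\le4\,\mathbb E\max_x\Big|\frac1r\sum_i\xi_i\phi_i(x)\Big|\le4\sqrt{\frac{2\ln(2|\mathcal X|)}r}\le3\tau .$$
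Taking $u=P-P'$ shows that the expected right side of (5) is at most $3\gamma+5L\tau\le4\gamma$. Convexity of total variation finishes the proof. $\blacksquare$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1 (Stateless Curators)

*The protocol.* We use the reduction of [20]. Take an algorithm with $s$ queries of tolerance $1/s$, and let $m=m(s)$. Each query $\phi$ is put to $m/s$ new speakers. A speaker with record $x$ sends a random sign with mean $\varepsilon\phi(x)/4$. Changing $x$ changes the probability of either sign by a factor of at most $(4+\varepsilon)/(4-\varepsilon)\le e^\varepsilon$.

The answer to the query is $4/\varepsilon$ times the average sign. On independent records from $P$, Hoeffding's inequality shows that each answer is invalid with probability at most $\gamma/s$. So the protocol fails with probability at most $\beta+\gamma$.

**(1.) Deletion.** Run Algorithm 1 with this protocol against any challenge. The value of the target is used at most once, to draw one sign when the target is first marked. Given the earlier releases, every other random choice has a law that does not depend on this value.

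For any two values of the target, the likelihood ratio of every finite prefix of releases is therefore at most $e^\varepsilon$. The same then holds for the infinite sequence. Definition 3.1 holds for every $q$, with $\pi=\mathrm{Post}_{x_0}$ for any fixed $x_0$.

**(1.) Utility.** Fix the edit sequence and a step $i$. Give every record its own sequence of independent Bernoulli($\rho$) coins, to be used for its successive marks.

The number $J$ of times that a given record's mark has been redrawn depends only on the coins of older records. Its current mark is its coin number $J+1$. Conditioned on the coins of all older records, this mark is Bernoulli($\rho$). So at every fixed time the current marks are independent Bernoulli($\rho$) variables.

Fewer than $n$ older records were present when the given record arrived. Each one that has since been deleted was marked at its deletion with probability $\rho$. Hence $\mathbb EJ\le n\rho$.

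A marked record is inactive only if one of its $J$ earlier coins was also $1$. Its own coins are independent of $J$, so it is marked but inactive with probability at most $\rho^2\,\mathbb EJ\le n\rho^3$. The expected number of such records is at most $n^2\rho^3=64m^3/n$. By Markov's inequality, there are $m$ or more of them with probability at most $64m^2/n\le\gamma/2$.

The number of marked records is binomial with mean $4m$. It is below $2m$ with probability at most $e^{-m/2}\le\gamma/2$. So, with probability at least $1-\gamma$, at least $m$ records are active at step $i$.

While a record stays active, the list of older active records and their messages does not change. Indeed, any change to that list is caused by the deletion of an older marked record, and such a deletion redraws the record's own mark.

Now condition on all the coins, which are independent of the data. The $m$ oldest active records are fixed, distinct members of $D_i$, so they are independent draws from $P$. Each spoke once, with fresh randomness, in response to the messages of its present predecessors. Their messages are therefore a correct run of the protocol. The total failure probability is at most $\beta+2\gamma$.

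**(2.)** Let $n=m$. The public seed determines all queries, so each slot can be assigned a fixed position in the protocol. A record sends its sign on arrival. The curator releases the seed, the current signs and the resulting hypothesis.

On any fixed edit sequence, this release has the same law as a fresh run on $D_i$. So the curator is exact and fails with probability at most $\beta+\gamma$. Deletion follows as in (1.).

**(3.)** Let $m=\mathrm{DP}_\beta(Z)$. At every step, run the private learner with fresh randomness on a random subset of $m$ current records. This curator is stateless and exact, and it has failure probability $\beta$.

Given the earlier observed releases, each observed release is $(2m/n)$-DP in the target. For two values of the target, the releases observed before the deletion therefore have Rényi divergence at most $pq(2m/n)^2/2\le\varepsilon$. All releases after the deletion can be generated from these without knowing the target. Post-processing gives Definition 3.1 with $\pi=\mathrm{Post}_{x_0}$. $\blacksquare$

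### C.2 Proof of Corollary 4.2 (Characterization)

The upper bounds follow from Theorem 4.1, with $\gamma/2$ in place of $\gamma$ and the failure probabilities shown in the corollary.

For the lower bounds, let $p_0=O(n^2\ln^3(2n))$ satisfy $cn\,\omega(p_0)\le\gamma/4$. If $p<p_0$, then $n=\tilde\Omega(\sqrt p)$. Otherwise the curator satisfies deletion under $p_0$-adaptive requesters. Theorem 3.6, with $\gamma/4$ in place of $\gamma$, then has $\tau=\Theta(n^{-2})$. It gives
$$\mathrm{SQ}_{\beta+\gamma}=\tilde O(n^6\ln|\mathcal X|),$$
and for exact curators it gives $\mathrm{NSQ}_{\beta+\gamma}=O(n^4\ln|\mathcal X|)$. $\blacksquare$

### C.3 Proof of Corollary 4.3 (Parities)

Let $\mathcal X=\{0,1\}^d\times\{\pm1\}$, and let $P'$ be uniform on $\mathcal X$. Let $P_a$ be the law of $(z,\chi_a(z))$ for uniform $z$, where $\chi_a(z)=(-1)^{\langle a,z\rangle}$. Let $\Lambda$ choose $a$ uniformly.

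For a query $\phi$, put $\psi(z)=(\phi(z,1)-\phi(z,-1))/2$. Then $P_a\phi-P'\phi$ is the Fourier coefficient $\hat\psi(a)$. Parseval's identity and Cauchy–Schwarz give $\sigma(\Lambda)\le2^{-d/2}$.

A hypothesis acceptable for $P_a$ has correlation at least $1/2$ with $\chi_a$. By Parseval's identity, it is acceptable for at most four values of $a$. Hence
$$\mathbb E_a\,\mathrm{TV}\big(F(P_a),F(P')\big)\ge\frac23-\frac4{2^d}\ge\frac12 .$$
Theorem 3.4 gives $1/2\le cn(\omega(p)+2^{-d/4})$, which implies the claim. $\blacksquare$

### C.4 Proof of Corollary 4.4 (The Cost of Imitating Retraining)

**(1.)** Let $\mu$ attain $\mathrm{disc}(H)$, and draw $h$ from its first marginal. For $z\sim\mu(\cdot\mid h)$, let $P_h$ be the law of $(z,h(z))$ and $P_h'$ the law of $(z,-h(z))$. With $\psi$ as in C.3,
$$\phi(z,h(z))-\phi(z,-h(z))=2h(z)\psi(z).$$
So the resulting $\Lambda$ has $\sigma(\Lambda)\le2\,\mathrm{disc}(H)$.

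No hypothesis is acceptable for both $P_h$ and $P'_h$. Hence $\mathrm{TV}(A(P_h),A(P'_h))\ge1/3$ for every $h$ in the support. Theorem 3.5 gives $1/3\le cn\big(\omega(p)+\sqrt{2\,\mathrm{disc}(H)}\big)$.

**(2.)** Up to constant factors, $1/\mathrm{disc}(H)$ equals the margin complexity of $H$ [22]. The margin complexity is $2^{\Omega(d)}$ for halfspaces on $\{0,1\}^d$ [16, 25] and $2^{\Omega(d^{1/3})}$ for decision lists [3]. Both classes are closed under negation and have SQ complexity $\mathrm{poly}(d)$ [12, 21]. Daniely and Feldman [11] collect these facts and use them to separate interactive from non-interactive local privacy.

The lower bounds follow from (1.) by letting $p\to\infty$. The upper bounds follow from Theorem 4.1(1.).

**(3.)** Let $\sigma_0=(12cn)^{-2}$. Restrict the examples to $O(\ln(2n))$ coordinates, enough for the distribution $\Lambda$ of (1.) to have $\sigma(\Lambda)\le\sigma_0$. The restricted universe $\mathcal X$ has size $\mathrm{poly}(n)$.

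Sample $\lceil2|\mathcal X|/\sigma_0^2\rceil$ pairs from $\Lambda$. By Hoeffding's inequality and a union bound over the $2^{|\mathcal X|}$ queries, some such sample has an empirical distribution $\Lambda'$ with $\sigma(\Lambda')\le2\sigma_0$. Each of its pairs still has total variation distance at least $1/3$ under $A$.

Choose $C$ so that $cn\,\omega(p)\le1/6$. If deletion held for the first $\lceil6|\mathcal X|\ln|\mathcal X|\rceil\cdot n\cdot|\mathrm{supp}\,\Lambda'|=\mathrm{poly}(n)$ steps, Theorem 3.5 would give
$$\frac13\le\frac16+\frac{\sqrt2}{12},$$
which is false. $\blacksquare$
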